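# How Weak Can One-way and Two-way Factors Be? Sharp Eigen-gaps and an Optimal Strong Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the numbers of row and column factors in a sequence of $T$ matrices of size $p_1\times p_2$. The errors need only $q>2$ moments. They may be any bounded linear transformation of independent or weakly dependent innovations, mixing rows, columns and time, and they may depend on the factors. For $q>4$ we find the exact almost sure order of the non-spiked eigenvalues of the flattened covariance matrix. We also sharpen the known bound for the projected matrix, from a power of $\ln n$ to $1/n$ when all dimensions equal $n$. We then construct a non-randomised rule that determines the type of factor structure and the numbers of factors, with no restriction on the relative growth of $p_1$, $p_2$ and $T$. It finds two-way factors once their sum of squares dominates $p_1+p_2+T+(p_1p_2T)^{2/q}$, and one-way row factors once it dominates $p_1+p_2T+(p_1p_2T)^{2/q}$. Almost sure consistency costs a logarithm in the last term. No procedure can improve on these orders. The main tool is a logarithm-free bound on the injective norm of a dependent, heavy-tailed array.

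## 1 Introduction

Many datasets arrive as a sequence of $p_1\times p_2$ matrices $X_1,\dots,X_T$. Examples are trade flows between countries, macroeconomic indicators by country, and returns on doubly sorted portfolios. Before fitting a factor model to such data, one must decide whether common factors run along the rows, the columns, both or neither, and how many there are. This paper determines how strong the factors must be for these questions to have an answer.

### 1.1 One-way and two-way factor models

Let $X_t=S_t+E_t$, where $E_t=(e_{ij,t})$ is idiosyncratic and

$$
S_t=\begin{cases}
RF_tC', & k_1>0,\ k_2>0\quad\text{(two-way)},\\
RF_t, & k_1>0,\ k_2=0\quad\text{(row one-way)},\\
F_tC', & k_1=0,\ k_2>0\quad\text{(column one-way)},\\
0, & k_1=k_2=0 .
\end{cases}\tag{1}
$$

The loadings $R$ and $C$ are $p_1\times k_1$ and $p_2\times k_2$, and $F_t$ has conformable dimensions. The two-way model is due to Wang, Liu and Chen (2019). The other cases follow the convention of He, Kong, Trapani and Yu (2023), hereafter HKTY.

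We measure factor strength by $s=\lambda_{\min}(R'R)\lambda_{\min}(C'C)$ in the two-way model. In the one-way models we set $s=p_2\lambda_{\min}(R'R)$ and $s=p_1\lambda_{\min}(C'C)$ respectively. Factors are *pervasive* if the eigenvalues of $R'R/p_1$ and $C'C/p_2$ stay away from zero and infinity. The usual weak factors have $s\asymp p_1^{\alpha_1}p_2^{\alpha_2}$.

Estimators of $(k_1,k_2)$ for pervasive factors are given by Chen and Fan (2023), Yu, He, Kong and Zhang (2022) and Barigozzi, He, Li and Trapani (2022), and under heavy tails by Barigozzi, Cho and Maeng (2024). Weak factors are treated by Han, Chen and Zhang (2022) for white noise errors, and by Chen and Lam (2024) for a class of linear errors with four moments. These results hold in probability. HKTY give almost sure results and cover all four cases of (1).

### 1.2 Questions of interest and contribution

Let $\widehat\lambda_j$ and $\widetilde\lambda_j$ be the ordered eigenvalues of

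$$
M_c=\frac1{Tp_2}\sum_t X_tX_t',\qquad \widetilde M_c=\frac1{Tp_2}\sum_t X_t\widehat V\widehat V'X_t',
$$

where $\widehat V$ holds the leading $k_2$ orthonormal eigenvectors of $\sum_tX_t'X_t$. HKTY assume eight moments and summable fourth-order covariances. With $\ell=\ln^2p_1\ln p_2\ln T$, their Theorems 1 and 2 state that, for $j>k_1>0$,

$$
\widehat\lambda_j=O(1)+o_{a.s.}\Big(\frac{p_1\ell^{1/2+\epsilon}}{\sqrt{Tp_2}}\Big),\qquad
\widetilde\lambda_j=o_{a.s.}\Big(\Big(\frac1{p_2}+\frac1T+\frac{p_1}{\sqrt{Tp_2}}\Big)\ell^{1+\epsilon}\Big).\tag{2}
$$

Their Theorem 4 turns these gaps into consistent estimators. Their Corollary 2 admits weak two-way factors if

$$
s\big/\big(p_2+p_1\sqrt{p_2/T}\big)\to\infty .\tag{3}
$$

We make three improvements.

First, with $q>4$ moments we replace (2) by

$$
\widehat\lambda_j=O_{a.s.}\Big(1+\frac{p_1}{Tp_2}\Big),\qquad
\widetilde\lambda_j=O_{a.s.}\Big(\frac1{p_2}+\frac{p_1}{Tp_2}+\frac1{p_1T^2}\Big).\tag{4}
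$$

The first order is exact. For pervasive factors, the gap in the spectrum of $M_c$ persists for every $q>2$.

Second, we give a strongly consistent rule for all four cases of (1). For two-way factors it requires, up to an arbitrarily slowly diverging factor and a logarithm in the last term,

$$
s\Big/\Big(1+\frac{p_1+p_2}{T}+\frac{(p_1p_2T)^{2/q}}{T}\Big)\to\infty .\tag{5}
$$

With eight moments, this lowers the boundary in (3) by a factor of order at least $\min\{p_2,T\}$, whatever the relative dimensions. When $p_1=p_2=T$, the requirement $\alpha_1+\alpha_2>1$ becomes $\alpha_1+\alpha_2>\max\{0,6/q-1\}$.

Third, we show that no procedure can improve on (5) or on its one-way analogues. Six moments are therefore exactly what is needed to reach the Gaussian boundary for two-way factors in all shapes. For one-way factors the number is four.

For i.i.d. Gaussian errors, the order $p_1+p_2+T$ is known from tensor SVD (Zhang and Xia, 2018). Auddy and Yuan (2022) treat i.i.d. heavy tails and show that robust methods help there. For vector factor models, the use of spectral norm bounds on the errors is well established (Onatski, 2010; Bai and Ng, 2023). To our knowledge, what is new here is the boundary under heavy tails combined with dependence in all three indices, and its almost sure attainment.

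Two limitations should be stated. Our assumption on the errors neither contains nor is contained in that of HKTY. Some change is unavoidable, because (3) cannot be improved under their assumptions alone when $p_1=p_2=T$ (Proposition 3). Also, the optimal rule involves a non-convex optimisation, although ordinary eigenvalues suffice in several cases (Section 3.3).

Section 2 studies the spectra, Section 3 gives the rule and its optimality, and Section 4 concludes. Proofs are in the Appendix.

Throughout, $N=p_1p_2T$ and limits are taken as $\min\{p_1,p_2,T\}\to\infty$. We write $a=O_{a.s.}(b)$ if $\limsup a/b<\infty$ a.s., and $a\asymp_{a.s.}b$ if also $b=O_{a.s.}(a)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $|\xi|_q=(\mathbb E|\xi|^q)^{1/q}$. Unless stated otherwise, $c$ is a constant that depends only on $q$ and on the number $\epsilon$ in (7), and may change from line to line.

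## 2 Spectra

### 2.1 Assumptions

The errors form one infinite array $(e_{ij,t})_{i,j,t\ge1}$, and $E=(E_1,\dots,E_T)$ is its $p_1\times p_2\times T$ corner. The common component $S=(S_1,\dots,S_T)$ may change with $(p_1,p_2,T)$.

Call an array *linear with constant $\sigma$* if it equals $\sum_lz_la_l$, where the $z_l$ are independent and centred with $\mathbb E|z_l|^q\le1$, and the non-random arrays $a_l$ satisfy

$$
\sum_l\langle a_l,x\rangle^2\le\sigma^2\|x\|_F^2\quad\text{for every finitely supported array }x.\tag{6}
$$

**Assumption A1.** For some $q>2$, the error array is a finite or countable sum of linear arrays with constants $\sigma_r$, and $\sigma=\sum_r\sigma_r<\infty$. The summands may depend on each other arbitrarily.

If the variances of the $z_l$ are bounded below, (6) holds for some $\sigma$ exactly when the covariance matrix of all the entries has bounded eigenvalues. No separability, ordering, decay or stationarity is needed.

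The sum in A1 accommodates nonlinear dependence. Suppose that $e_\nu$, $\nu=(i,j,t)$, is a centred function of an independent field on $\mathbb Z^3$, with $\sup_\nu|e_\nu|_q<\infty$. Let $e_\nu^{[m]}$ be its conditional expectation given the field within sup-distance $m$ of $\nu$, and suppose $|e_\nu-e_\nu^{[m]}|_q=O(m^{-a})$ uniformly, with $a>3$. Telescope along $m=1,2,4,\dots$ and split each term into its $(2m+1)^3$ residue classes modulo $2m+1$. Each piece has independent entries, so it is linear with constant $O(m^{-a})$, and A1 holds. It still holds after any bounded linear transformation of the array.

**Assumption A2.** The numbers $k_1,k_2$ are fixed, and the following holds a.s. in the limit.

(i) In the two-way model, the eigenvalues of $T^{-1}\sum_tF_tF_t'$ and $T^{-1}\sum_tF_t'F_t$ stay away from zero and infinity.

(ii) In the row one-way model, the eigenvalues of $(Tp_2)^{-1}\sum_tF_tF_t'$ stay away from zero and infinity, and $\|(Tp_2)^{-1}\sum_tF_t'F_t\|\to0$. The column one-way model is symmetric.

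A2 follows from parts (ii) and (iv) of HKTY's Assumption 1. We do not need their remaining conditions on the factors, or their Assumption 4, which limits the dependence between factors and errors.

### 2.2 The size of the errors

The injective norm of a three-way array is $\|Y\|_0=\max\langle Y,u\otimes v\otimes w\rangle$, the maximum being over unit vectors. If one dimension equals one, it is the spectral norm.

**Proposition 1.** Let $Y$ be an $n_1\times n_2\times n_3$ array satisfying A1, and let $n=\max_an_a$. Then

$$
\big|(\|Y\|_0-c\sigma\sqrt n)_+\big|_q\le c\sigma(n_1n_2n_3)^{1/q}.
$$

For matrices, the closest results are those of Latała (2005) and Vershynin (2011). For tensors with independent entries, see Boedihardjo (2024), Sawhney and Sellke (2024), Lucca and Pesenti (2026) and Lin and Lu (2026).[^1] Dependent entries with Gaussian or sub-Gaussian innovations are covered by Latała (2006) and Aden-Ali (2025).

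Our proof borrows the Gaussian smoothing argument used by Aden-Ali, but applies it in one index only. The other two indices are handled by the inequality of Bandeira, Boedihardjo and van Handel (2023). This makes the contributions of the different magnitudes of the innovations summable without a logarithm.

[^1]: The converse part of Theorem 2.1 in the preprint of Auddy and Yuan asserts that eight moments are necessary for a cubic array to have norm of Gaussian order. This is incompatible with Proposition 1, and with the six-moment condition of Sawhney and Sellke.

For $Y=(Y_1,\dots,Y_T)$, let $\|Y\|_1,\|Y\|_2,\|Y\|_3$ be the spectral norms of the flattenings

$$
Y_{(1)}=[Y_1,\dots,Y_T],\qquad Y_{(2)}=[Y_1',\dots,Y_T'],\qquad Y_{(3)}=[\mathrm{Vec}\,Y_1,\dots,\mathrm{Vec}\,Y_T].
$$

Each is at least $\|Y\|_0$. Fix $\epsilon>0$, put $h=\{N\ln^{3+\epsilon}(3N)\}^{2/q}$, and define

$$
b_0=p_1+p_2+T+h,\quad b_1=p_1+p_2T+h,\quad b_2=p_2+p_1T+h,\quad b_3=T+p_1p_2+h.\tag{7}
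$$

Each $b_m$ is $o(N)$. Finally, let $\|Y\|_*=\max_{0\le m\le3}\|Y\|_m/\sqrt{b_m}$.

**Proposition 2.** Under A1, $Z=\sup_{p_1,p_2,T}\|E\|_*$ satisfies $\mathbb EZ^q\le c\sigma^q$.

Thus one finite random variable controls all sample sizes at once. Let $b_m^\circ$ denote $b_m$ with $N^{2/q}$ in place of $h$. At any single triple $(p_1,p_2,T)$, Proposition 1 gives the same moment bound for $\|E\|_*$ computed with the $b_m^\circ$.

The logarithm in $h$ is not an artefact. Put $x_{ijt}=ijt\ln^3(3ijt)$. Take independent symmetric errors with $|e_{ij,t}|^q=x_{ijt}$ with probability $1/x_{ijt}$, and $e_{ij,t}=0$ otherwise. These probabilities have an infinite sum over $i,j,t\ge n$, for every $n$. By the Borel–Cantelli lemma, a.s. $\|E\|_0^2\ge\{N\ln^3(3N)\}^{2/q}$ at triples with arbitrarily large minimum.

### 2.3 The flattened and projected covariance matrices

Let $\Gamma_1=\sum_tS_tS_t'$ and $\Gamma_2=\sum_tS_t'S_t$, and let $\gamma_{i,j}$ be the $j$-th largest eigenvalue of $\Gamma_i$. We state the results for rows; columns are symmetric.

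**Theorem 1.** Under A1, for every $S$, every triple and every $j$,

$$
\Big|\widehat\lambda_j^{1/2}-\Big(\frac{\gamma_{1,j}}{Tp_2}\Big)^{1/2}\Big|\le Z\Big(1+\frac{p_1+h}{Tp_2}\Big)^{1/2}.\tag{8}
$$

Suppose also that (1) holds with $k_1$ fixed, and that $k_1>0$ or $S=0$.

(i) Under A2 with pervasive factors, $\widehat\lambda_j\asymp_{a.s.}p_1$ for $j\le k_1$, and $\widehat\lambda_j=o_{a.s.}(p_1)$ for $j>k_1$.

(ii) If $q>4$, then $\widehat\lambda_j=O_{a.s.}(1+p_1/(Tp_2))$ for $j>k_1$. If moreover $\liminf\|E\|_F^2/N>0$ a.s., then $\widehat\lambda_j\asymp_{a.s.}1+p_1/(Tp_2)$ for each fixed $j>k_1$.

For example, if $p_1\asymp Tp_2$, the non-spiked eigenvalues are bounded, whereas (2) allows them to exceed $\sqrt{p_1}$.

The column one-way model is also covered. Take pervasive loadings, $q>4$, and HKTY's condition $\|T^{-1}\sum_tF_tF_t'\|=O_{a.s.}(1+p_1/T)$. Then (8) and $\widetilde M_c\preceq M_c$ give $\widetilde\lambda_1\le\widehat\lambda_1=O_{a.s.}(1+p_1/T)$.

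**Theorem 2.** Consider the two-way model with pervasive factors, under A1 with $q>4$ and A2. Suppose that $C$ consists of the first $p_2$ rows of a fixed, non-random array with bounded entries. Then $\widetilde\lambda_j\asymp_{a.s.}p_1$ for $j\le k_1$, and

$$
\widetilde\lambda_j=O_{a.s.}\Big(\frac1{p_2}+\frac{p_1}{Tp_2}+\frac1{p_1T^2}\Big)\qquad\text{for }j>k_1 .
$$

The first two terms are what one would obtain with known $C$ and i.i.d. Gaussian errors. The third accounts for estimating $C$, and it dominates only if $p_2$ exceeds $p_1T(p_1+T)$. When $p_1=p_2=T=n$, the bound is $1/n$, against $(\ln n)^{4+\epsilon}$ in (2).

### 2.4 A spectrum that adapts to the factor structure

By the min–max principle, $Tp_2\widehat\lambda_j$ is the least value of $\|(I-\Pi)X\|_1^2$ over orthogonal projections $\Pi$ of rank below $j$. We replace $\|\cdot\|_1$ by $\|\cdot\|_*$ and define

$$
\check\lambda_{1,j}=\min_{\operatorname{rank}\Pi<j}\big\|\big((I-\Pi)X_t\big)_{t\le T}\big\|_*^2,\qquad
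\check\lambda_{2,j}=\min_{\operatorname{rank}\Pi<j}\big\|\big(X_t(I-\Pi)\big)_{t\le T}\big\|_*^2 .
$$

Let $r_i=\operatorname{rank}\Gamma_i$ for $i=1,2$, let $r_3=\operatorname{rank}S_{(3)}$, and let $\tau_{i,j}=\sum_{l\ge j}\gamma_{i,l}$. For $j\le r_i$ and $i'=3-i$, put

$$
d_{i,j}=\max\Big\{\frac{\gamma_{i,j}}{r_{i'}b_0},\ \frac{\gamma_{i,j}}{b_i},\ \frac{\tau_{i,j}}{r_{i'}b_{i'}},\ \frac{\tau_{i,j}}{r_3b_3}\Big\}.\tag{9}
$$

**Theorem 3.** Under A1, for every $S$, every triple and $i=1,2$,

$$
\check\lambda_{i,j}^{1/2}\ge d_{i,j}^{1/2}-Z\quad(j\le r_i),\qquad\qquad \check\lambda_{i,j}\le Z^2\quad(j>r_i).
$$

The four terms in (9) detect, in order, two-way factors, one-way factors in direction $i$, one-way factors in the other direction, and vector factors. The theorem does not assume (1).

## 3 Inference on the number of factors

### 3.1 A strong rule

Fix an upper bound $k_{\max}$ and a threshold $\omega>0$, which may depend on the triple and on the data. For $i=1,2$, let

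$$
\check r_i=\#\{j\le k_{\max}+1:\ \check\lambda_{i,j}>\omega\}.
$$

Set $\check k_i=\check r_i$ if $\check r_i\le k_{\max}$, and $\check k_i=0$ otherwise. In the latter case the common component is not low-dimensional in direction $i$. Reject model (1) altogether if both $\check r_1$ and $\check r_2$ exceed $k_{\max}$. In the spirit of Donoho (1988), the rule reports the smallest rank that the data do not contradict.

**Theorem 4.** Let A1 hold.

(i) For every $S$, on the event $\{Z^2<\omega\}$ we have $\check r_i\le r_i$. On the same event, $\check r_i\ge j$ whenever $j\le\min\{r_i,k_{\max}+1\}$ and $d_{i,j}\ge4\omega$.

(ii) Let (1) and A2 hold with $k_1,k_2\le k_{\max}$, and let $\omega\to\infty$ a.s. Put $m=0,1,2$ in the two-way, row one-way and column one-way model respectively. With probability one, along every sequence of triples whose minimum diverges and for which

$$
\frac{Ts}{\omega b_m}\to\infty,\tag{10}
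$$

eventually $(\check k_1,\check k_2)=(k_1,k_2)$ and (1) is not rejected. If $S=0$, the same holds without (10).

A default choice is $\omega=\ln\min\{p_1,p_2,T\}$. With it, pervasive factors satisfy (10) for every $q>2$ and all relative rates. Multiplying $\omega$ by $\|X\|_F^2/N$ makes the rule scale-invariant, and changes nothing in (ii) if this ratio stays away from zero and infinity.

At a single triple, one may use $b_m^\circ$ in place of $b_m$ throughout, with $\|E\|_*$ in place of $Z$. For non-random $\omega$, the conclusions of (i) then hold with probability at least $1-c\sigma^q\omega^{-q/2}$, uniformly over all errors satisfying A1. We show next that the orders $b_m^\circ$ are optimal.

### 3.2 Optimality

Let $G$ have i.i.d. standard normal entries. For $m=0,1,2$, let $P_{m,\mu}$ be the law of $S+G$, where the $(i,j,t)$ entry of $S$ is, respectively,

$$
\mu u_iv_jw_t,\qquad \mu u_iw_{jt},\qquad \mu v_jw_{it}.
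$$

The $u$'s, $v$'s and $w$'s are independent random signs, independent of $G$. Given the loadings $u$ and $v$, this is a one-factor model of the corresponding type. It has i.i.d. factors, i.i.d. Gaussian errors and $Ts=\mu^2N$.

**Theorem 5.** Let $q>2$, $\kappa>0$, $m\in\{0,1,2\}$ and $\mu^2N\le\kappa b_m^\circ$. Let $\mathcal N$ be the set of laws of arrays $X=E$ that satisfy A1 with $\sigma\le\sqrt q+6\sqrt\kappa$. Then every test of the hypothesis $k_1=k_2=0$, randomised or not, satisfies

$$
\sup_{P\in\mathcal N}P(\text{reject})+P_{m,\mu}(\text{do not reject})\ge e^{-1}.
$$

Hence, if $Ts=O(b_m^\circ)$, not even the existence of a factor can be decided uniformly over the errors. If $Ts/b_m^\circ\to\infty$, the rule of Section 3.1 succeeds with a slowly diverging $\omega$.

The term $N^{2/q}$ is $O(p_1+p_2+T)$ in all shapes if and only if $q\ge6$. It is $O(p_1+p_2T)$ in all shapes if and only if $q\ge4$. Trimming or other robust methods cannot remove it, because under A1 one large innovation can spread over the whole array and look exactly like a factor.

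### 3.3 Remarks

**The assumption on the errors.** Bounds on fourth-order covariances, as used by HKTY, cannot deliver (5).

**Proposition 3.** If $\mu^4T\max\{p_1,p_2\}\le1$, an array with law $P_{0,\mu}$, regarded as pure noise, satisfies HKTY's Assumption 3 with absolute constants.

Under their assumptions, then, the same law is both pure noise and an average of one-factor models with $s=p_1p_2/\sqrt{T\max\{p_1,p_2\}}$. For $p_1\le p_2$ this equals $p_1\sqrt{p_2/T}$, the second term in (3).

**Vector factor models.** Suppose that $\mathrm{Vec}\,S_t=\Lambda f_t$ with a fixed number of factors and arbitrary $\Lambda$. Then $r_3$ is bounded. If $\omega\to\infty$ and $\min_i\tau_{i,k_{\max}+1}/(\omega b_3)\to\infty$, Theorem 4(i) shows that (1) is a.s. eventually rejected.

HKTY close with a vector factor model in which their tests find no factors. There both $\Gamma_i$ have trace $p_1p_2\sum_t\|f_t\|^2$ and norm at most $p_1\sum_t\|f_t\|^2$. Both tails $\tau_{i,k_{\max}+1}$ are thus of order $N$, and our rule with the default $\omega$ rejects. For a residual-based test of the Kronecker structure, see Cen and Lam (2025).

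**Computation.** We do not claim that $\check\lambda_{i,j}$ can be computed in polynomial time. By (8), ordinary eigenvalues suffice in two cases.

- In a row one-way model, $\#\{j:Tp_2\widehat\lambda_j>\omega b_1\}$ is strongly consistent for $k_1$ under (10), so it attains the boundary.
- With pervasive factors, $\#\{j:\widehat\lambda_j>p_1/\ln\min\{p_1,p_2,T\}\}$ is strongly consistent for $k_1$ in all four cases of (1), without knowledge of $q$. In the column one-way case this needs the vanishing norm in A2(ii) to be $o(1/\ln\min\{p_1,p_2,T\})$, which holds under HKTY's assumptions.

## 4 Discussion and conclusions

Under A1, the strength needed to determine a one-way or two-way factor structure is governed by the dimensions and by the number of finite moments. The form of the dependence enters only through the constant $\sigma$. A single non-randomised rule attains the boundary for all types of structure.

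The rule needs a lower bound on $q$, and Theorem 5 shows that this is intrinsic: guarding against heavier tails raises the boundary even when the actual errors are Gaussian. We have not treated errors whose covariance matrix has unbounded eigenvalues, and we have not studied the rule numerically.

## Appendix: Proofs

### A.1 Known inequalities

Below, $B_l$ are non-random $m_1\times m_2$ matrices, $g_l$ are i.i.d. standard normal, and all sums are finite.

**(I1)** (Bandeira, Boedihardjo and van Handel, 2023, Corollary 2.2 and Lemma 2.5.)

$$
\mathbb E\Big\|\sum g_lB_l\Big\|\le c\Big(\Big\|\sum B_lB_l'\Big\|^{1/2}+\Big\|\sum B_l'B_l\Big\|^{1/2}+\Big\|\sum\mathrm{Vec}B_l(\mathrm{Vec}B_l)'\Big\|^{1/2}\ln^{3/2}(m_1+m_2)\Big).
$$

**(I2)** (Tropp, 2016, Theorem 5.1.) For independent positive semidefinite $m\times m$ matrices $W_l$,

$$
\mathbb E\Big\|\sum W_l\Big\|\le2\Big\|\sum\mathbb EW_l\Big\|+c\ln(2m)\,\mathbb E\max_l\|W_l\|.
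$$

**(I3)** (Junge and Xu, 2008, Theorem 2.1.) For independent centred random matrices $W_l$ and the Schatten norm $\|\cdot\|_{S_q}$, $q\ge2$,

$$
\mathbb E\Big\|\sum W_l\Big\|_{S_q}^q\le c\Big\{\sum\mathbb E\|W_l\|_{S_q}^q+\operatorname{tr}\Big[\Big(\sum\mathbb EW_lW_l'\Big)^{q/2}\Big]+\operatorname{tr}\Big[\Big(\sum\mathbb EW_l'W_l\Big)^{q/2}\Big]\Big\}.
$$

**(I4)** (Talagrand's inequality; Ledoux, 2001, Corollary 4.10.) If $\xi$ has independent coordinates bounded by $K$, and $f$ is convex and 1-Lipschitz, then $|f(\xi)-\mathbb Ef(\xi)|_q\le cK$.

We also use an elementary fact. If the $B_l$ satisfy (6) with constant $\beta$, then

$$
\sum B_lB_l'\preceq\beta^2m_2I,\qquad \sum B_l'B_l\preceq\beta^2m_1I.\tag{A.1}
$$

To see this, apply (6) to $x=uy'$ and sum over $y$ in an orthonormal basis, and then do the same with the roles of $u$ and $y$ exchanged.

### A.2 Proof of Proposition 1

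By the triangle and Minkowski inequalities, it suffices to treat one linear array with $\sigma=1$. By Fatou's lemma, we may assume that $Y=\sum_lz_la_l$ is a finite sum. Order the dimensions so that $n_1\ge n_2\ge n_3$. In this subsection $N=n_1n_2n_3$ and $L=\ln(3n_1)$. From (6),

$$
\|a_l\|_F\le1,\qquad\sum_l\|a_l\|_F^2\le N.\tag{A.2}
$$

**Lemma A.1.** Let $\delta_l\in\{0,1\}$ be independent, with $\mathbb E\delta_l\le\delta$, and independent of the $g_l$. Then $U=\sum_l\delta_lg_la_l$ satisfies

$$
\mathbb E\|U\|_0\le c\{(\delta n_1)^{1/2}+(\delta n_1n_3)^{1/4}+L^{3/2}\}.
$$

*Proof.* For $w\in\mathbb R^{n_3}$, let $a_l(w)$ and $U(w)$ be the $n_1\times n_2$ matrices obtained by contracting the third index with $w$. Then $\|U\|_0=\max_{\|w\|=1}\|U(w)\|$. Given $(\delta_l)$, define the seminorms

$$
\psi(w)=\mathbb E_g\|U(w)\|,\qquad
\phi(w)=\Big\|\sum_l\delta_l\,\mathrm{Vec}\,a_l(w)\{\mathrm{Vec}\,a_l(w)\}'\Big\|^{1/2}.
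$$

By (6), $\phi(w)\le\|w\|$.

*Step 1: smoothing.* Fix $\theta>0$ and put

$$
H(w)=\theta\{\|U(w)\|-\psi(w)\}-\theta^2\phi(w)^2/2 .
$$

The map $g\mapsto\|U(w)\|$ is $\phi(w)$-Lipschitz, so Gaussian concentration gives $\mathbb E_ge^{H(w)}\le1$. Let $\eta\sim N(0,I_{n_3})$ be independent of everything else, and set $W=\ln\mathbb E_\eta e^{H(\eta/\theta)}$. By Jensen's inequality, $\mathbb E_gW\le0$.

For a unit vector $w$, the Kullback–Leibler divergence of the law of $w+\eta/\theta$ from that of $\eta/\theta$ is $\theta^2/2$. The Donsker–Varadhan inequality therefore gives $\mathbb E_\eta H(w+\eta/\theta)\le\theta^2/2+W$ for all unit $w$. Moreover, $\|U(w)\|\le\mathbb E_\eta\|U(w+\eta/\theta)\|$ by convexity, and $\phi(w+\eta/\theta)^2\le2+2\phi(\eta)^2/\theta^2$. Hence, for all unit $w$,

$$
\|U(w)\|\le\psi(w)+\frac{3\theta}2+\frac{\mathbb E_\eta\psi(\eta)+\mathbb E_\eta\phi(\eta)^2+W}{\theta}.
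$$

Take the maximum over $w$, then the full expectation, and then optimise over $\theta$:

$$
\mathbb E\|U\|_0\le\mathbb E\max_{\|w\|=1}\psi(w)+c\{\mathbb E\psi(\eta)+\mathbb E\phi(\eta)^2\}^{1/2}.\tag{A.3}
$$

By (I1), $\psi(w)\le c\{\rho(w)+\phi(w)L^{3/2}\}$, where

$$
\rho(w)^2=\Big\|\sum\delta_la_l(w)a_l(w)'\Big\|+\Big\|\sum\delta_la_l(w)'a_l(w)\Big\|.
$$

*Step 2: the first term of (A.3).* Let $B_l$ be the $n_1n_3\times n_2$ flattening of $a_l$. For unit vectors $u$ and $w$,

$$
\sum\delta_l\|a_l(w)'u\|^2=\sum\delta_l\|B_l'(u\otimes w)\|^2\le\Big\|\sum\delta_lB_lB_l'\Big\|.
$$

By (I2), (A.1) and (A.2), the right side has expectation at most $2\delta n_2+cL$. The $n_2n_3\times n_1$ flattening bounds the other part of $\rho(w)^2$ in the same way, with $n_1$ in place of $n_2$. Thus

$$
\mathbb E\max_{\|w\|=1}\psi(w)\le c\{(\delta n_1)^{1/2}+L^{3/2}\}.
$$

*Step 3: the second term of (A.3).* The entries of $a_l(\eta)$ are Gaussian, so Minkowski's inequality gives $\big|\|a_l(\eta)\|_F^2\big|_r\le2r\|a_l\|_F^2$ for $r\ge1$. Taking $r=L$, and using (A.2) and $N\le n_1^3$, we obtain

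$$
\mathbb E\max_l\|a_l(\eta)\|_F^2\le2LN^{1/L}\le cL .
$$

Given $\eta$, the matrices $a_l(\eta)$ satisfy (6) with constant $\|\eta\|$. Apply (I2) and (A.1) conditionally on $\eta$, and use $\mathbb E\|\eta\|^2=n_3$:

$$
\mathbb E\rho(\eta)^2\le4\delta n_1n_3+cL^2,\qquad \mathbb E\phi(\eta)^2\le2\delta n_3+cL^2 .
$$

Since $\phi L^{3/2}\le\phi^2+L^3$, it follows that

$$
\mathbb E\psi(\eta)+\mathbb E\phi(\eta)^2\le c\{(\delta n_1n_3)^{1/2}+\delta n_3+L^3\}.
$$

Substituting Steps 2 and 3 in (A.3) proves the lemma. ∎

We now prove the proposition. Let $M=\max\{n_1,n_2n_3\}$ and $K=M^{1/q}$. Let $z_l^-$ and $z_l^+$ be the centred versions of $z_l1(|z_l|\le K)$ and $z_l1(|z_l|>K)$, and write $Y=Y^-+Y^+$ accordingly.

*Large innovations.* We have $\mathbb E|z_l^+|^q\le2^q$ and $\mathbb E(z_l^+)^2\le K^{2-q}=M^{2/q-1}$. The norm $\|Y^+\|_0$ is at most the Schatten norm of the $n_1\times n_2n_3$ flattening, to which we apply (I3).

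By (A.2), the first sum in (I3) is at most $2^qN$. By (A.1), each trace is at most

$$
m_1\big(m_2M^{2/q-1}\big)^{q/2}=N(m_2/M)^{q/2-1}\le N,
$$

where $(m_1,m_2)$ is $(n_1,n_2n_3)$ in one order or the other. Hence $\big|\|Y^+\|_0\big|_q\le cN^{1/q}$.

*Small innovations.* By (6), $\|Y^-\|_0$ is a convex 1-Lipschitz function of $(z_l^-)$. By (I4), it differs from its mean by at most $cK\le cN^{1/q}$ in $L_q$. It remains to show that

$$
\mathbb E\|Y^-\|_0\le c(\sqrt{n_1}+N^{1/q}).\tag{A.4}
$$

Symmetrise, and split the innovations into the levels $|z_l|\le1$ (for $k=0$) and $2^{k-1}<|z_l|\le2^k$ (for $k\ge1$). Level $k$ has probability at most $2^q2^{-qk}$, and only levels with $2^k<2K$ contribute. On each level, use the contraction principle to replace the magnitudes by $2^k$, and Jensen's inequality to replace the random signs by Gaussian variables. Lemma A.1 then gives

$$
\mathbb E\|Y^-\|_0\le c\sum_{k\ge0:\,2^k<2K}\Big\{2^{k(1-q/2)}n_1^{1/2}+2^{k(1-q/4)}(n_1n_3)^{1/4}+2^kL^{3/2}\Big\}.
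$$

The first terms sum to at most $c\sqrt{n_1}$, and the third terms to at most $cKL^{3/2}$. If $q>4$, the second terms sum to at most $c\sqrt{n_1}$.

If $q\le4$, there are at most $cL$ second terms, each at most $cK(n_1n_3/M)^{1/4}$. Since $n_1n_3\le n_2M$, we have $(n_1n_3/M)^2\le N/M$, and so

$$
(n_1n_3/M)^{1/4}\le(N/M)^{1/8}\le(N/M)^{1/(2q)}=(N^{1/q}/K)^{1/2}.
$$

The second terms therefore sum to at most $cL(KN^{1/q})^{1/2}\le c(KL^2+N^{1/q})$.

Finally, $K\le n_1^{1/q}+N^{1/q}n_1^{-1/q}$ and $q>2$ give $KL^2\le c(\sqrt{n_1}+N^{1/q})$. This proves (A.4). ∎

### A.3 Proof of Proposition 2

Each $\|E\|_m$ is non-decreasing in $p_1$, $p_2$ and $T$. Rounding these up to powers of two multiplies $b_m$ by a bounded factor. It therefore suffices to consider the triples $(2^{k},2^{k'},2^{k''})$.

Each $\|E\|_m$ is the injective norm of a reshaping of $E$, and reshaping preserves A1. By Proposition 1, $\|E\|_m\le c\sigma\sqrt{b_m}+\xi$ for some $\xi\ge0$ with

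$$
\mathbb E(\xi/\sqrt{b_m})^q\le c\sigma^qN/h^{q/2}\le c\sigma^q(1+k+k'+k'')^{-3-\epsilon}.
$$

The right side is summable over $k,k',k''\ge0$. Bounding the supremum of the variables $(\xi/\sqrt{b_m})^q$ by their sum completes the proof. ∎

### A.4 Proofs of Theorems 1 and 2

In the two-way model,

$$
\gamma_{1,k_1}\ge\lambda_{\min}(R'R)\,\lambda_{\min}(C'C)\,\lambda_{\min}\Big(\sum_tF_tF_t'\Big).
$$

The same bound without the factor involving $C$ holds in the row one-way model, and columns are symmetric. By A2 there is thus a.s. a $c_0>0$ such that, for all large triples,

$$
\gamma_{i,k_i}\ge c_0Ts\quad\text{whenever }k_i>0.\tag{A.5}
$$

With pervasive factors, the matching upper bound gives $\gamma_{i,j}\asymp_{a.s.}N$ for $j\le k_i$.

*Proof of Theorem 1.* The singular values of $X_{(1)}$ and $S_{(1)}$ differ by at most $\|E\|_1\le Z\sqrt{b_1}$, which is (8). Part (i) follows because $b_1=o(N)$ and $\gamma_{1,j}=0$ for $j>k_1$.

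If $q>4$, then $h\le c\sqrt N\le c(p_1+p_2T)$, which gives the upper bound in (ii). For the lower bound, $S_{(1)}$ has rank at most $k_1$. By Weyl's inequality, the $j$-th singular value of $X_{(1)}$ is at least the $(j+k_1)$-th of $E_{(1)}$. Hence

$$
Tp_2\widehat\lambda_j\ge\frac{\|E\|_F^2-(j+k_1)\|E\|_1^2}{\min\{p_1,p_2T\}}.
$$

Since $\|E\|_1^2=o_{a.s.}(N)$, the right side is eventually at least a positive multiple of $\max\{p_1,p_2T\}$. ∎

*Proof of Theorem 2.* Here constants may also depend on $\sigma$ and on the bound on the entries of $C$. Put $B=p_1+T+p_2/(p_1T)$, so that the claimed rate is $B/(Tp_2)$. For a matrix $A$ with $p_2$ rows, write $EA=[E_1A,\dots,E_TA]$, and define $SA$ and $XA$ likewise.

*Step 1: $\|EC\|^2=O_{a.s.}(p_2B)$.* It suffices to treat one column $(C_j)$ of $C$. For an interval $J$ of indices, the $p_1\times T$ matrix $Y_J=(\sum_{j\in J}e_{ij,t}C_j)$ satisfies A1 with constant $c|J|^{1/2}$.

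Let $p_1,p_2,T$ be powers of two. Every set $\{1,\dots,p\}$ with $p\le p_2$ is a disjoint union of dyadic intervals of distinct lengths, and there are $p_2/2^k$ dyadic intervals of length $2^k$. Applying Proposition 1 to each of them gives

$$
\max_{p\le p_2}\|Y_{\{1,\dots,p\}}\|\le c\sqrt{p_2(p_1+T)}+\xi,
$$

where $\xi\ge0$ and

$$
|\xi|_q\le c(p_1T)^{1/q}\sum_{2^k\le p_2}(p_2/2^k)^{1/q}2^{k/2}\le c(p_1T)^{1/q}\sqrt{p_2}.
$$

Since $p_1T\le B^2$ and $N\le B^5$,

$$
\mathbb E(\xi/\sqrt{p_2B})^q\le cB^{2-q/2}\le cN^{-(q-4)/10}.
$$

This is summable over dyadic triples. The norm of $Y_J$ is monotone in $p_1$ and $T$, and rounding changes $p_2B$ by a bounded factor. The claim follows.

*Step 2: the effect of estimating $C$.* Let $V=C(C'C)^{-1/2}$ and $\Delta=(I-VV')\widehat V$. The matrix $S_{(2)}$ has the same column space as $V$. The $(k_2+1)$-th singular value of $X_{(2)}$ is at most $\|E\|_2$. Therefore

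$$
\|\Delta\|\,\gamma_{2,k_2}^{1/2}=\|(I-\widehat V\widehat V')V\|\,\gamma_{2,k_2}^{1/2}\le\|(I-\widehat V\widehat V')S_{(2)}\|\le2\|E\|_2 .
$$

Thus $\|\Delta\|^2=O_{a.s.}(b_2/N)=o_{a.s.}(1)$. Treating the columns of $\Delta$ one at a time,

$$
\|E\Delta\|^2\le k_2\|\Delta\|^2\|E\|_0^2=O_{a.s.}\big(b_2\min\{b_1,b_2\}/N\big).
$$

As $q>4$, we have $b_1\le c(p_1+p_2T)$ and $b_2\le c(p_2+p_1T)$. If $p_2\le p_1T$, then $b_1b_2/N\le c(p_1+T)$. Otherwise $b_2^2/N\le cp_2/(p_1T)$. In both cases $\|E\Delta\|^2=O_{a.s.}(B)$.

*Step 3.* Since $\widehat V=VV'\widehat V+\Delta$, Steps 1 and 2 give $\|E\widehat V\|^2=O_{a.s.}(B)$, and $B=o(N)$. The matrix $S\widehat V$ has rank at most $k_1$, and

$$
(1-\|\Delta\|^2)\Gamma_1\preceq(S\widehat V)(S\widehat V)'\preceq\Gamma_1 .
$$

The numbers $Tp_2\widetilde\lambda_j$ are the squared singular values of $X\widehat V=S\widehat V+E\widehat V$. Weyl's inequality gives both assertions. ∎

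### A.5 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Take $i=1$. Multiplying every slice by $I-\Pi$ increases none of the four norms, so $\|(I-\Pi)E\|_*\le Z$ for all $\Pi$. If $j>r_1$, choose $\Pi$ to be the projection on the range of $\Gamma_1$. This gives $\check\lambda_{1,j}\le Z^2$.

Now let $j\le r_1$, let $\operatorname{rank}\Pi<j$, and put $Y=(I-\Pi)S$. By the Eckart–Young theorem,

$$
\|Y\|_1^2\ge\gamma_{1,j},\qquad\|Y\|_F^2\ge\tau_{1,j}.
$$

Let $v_1,\dots,v_{r_2}$ be an orthonormal basis of the range of $\Gamma_2$. Then

$$
\|Y\|_1^2=\max_{\|u\|=1}\sum_{a\le r_2}\sum_t(u'Y_tv_a)^2\le r_2\|Y\|_0^2 .
$$

Also, $Y_{(2)}$ and $Y_{(3)}$ have ranks at most $r_2$ and $r_3$, so $\|Y\|_F^2\le r_2\|Y\|_2^2$ and $\|Y\|_F^2\le r_3\|Y\|_3^2$. Together these bounds give $\|Y\|_*^2\ge d_{1,j}$, and the triangle inequality finishes the proof. ∎

*Proof of Theorem 4.* Part (i) follows from Theorem 3, because $\check\lambda_{i,j}$ is non-increasing in $j$.

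For (ii), work on the event of probability one on which $Z<\infty$, $\omega\to\infty$ and the limits in A2 hold. Eventually $Z^2<\omega$, so (i) applies. If $S=0$, then $\check r_1=\check r_2=0$.

In the two-way model $r_i=k_i$. By (A.5), $d_{i,k_i}\ge c_0Ts/(k_{\max}b_0)$, which eventually exceeds $4\omega$. Hence $\check r_i=k_i$ for $i=1,2$.

In the row one-way model $r_1=k_1$ and $d_{1,k_1}\ge c_0Ts/b_1$, so eventually $\check r_1=k_1$. Moreover $\Gamma_2\succeq\lambda_{\min}(R'R)\sum_tF_t'F_t$. After decreasing $c_0$ if necessary, A2(ii) gives, for large triples,

$$
\tau_{2,k_{\max}+1}\ge\lambda_{\min}(R'R)\Big\{\operatorname{tr}\sum_tF_t'F_t-k_{\max}\Big\|\sum_tF_t'F_t\Big\|\Big\}\ge c_0Ts .
$$

So $r_2>k_{\max}$ and $d_{2,k_{\max}+1}\ge c_0Ts/(k_1b_1)$, which eventually exceeds $4\omega$. Thus $\check r_2=k_{\max}+1$ and $\check k_2=0$. The column one-way model is symmetric. ∎

### A.6 Proofs of Theorem 5 and Proposition 3

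*Proof of Theorem 5.* Under $P_{m,\mu}$, the array $S$ is $\mu$ times the tensor product of two or three independent uniform sign vectors. Denote their lengths by $n_a$, and let $n=\max_an_a$. Then $\prod_an_a=N$ and $b_m^\circ\le4\max\{n,N^{2/q}\}$, so one of the two cases below applies. Note that $G$ is linear with constant $|g_1|_q\le\sqrt q$.

*Case 1: $\mu^2N\le4\kappa n$.* Condition on all the sign vectors except a longest one. Then $S$ is linear in the $n$ remaining signs, with orthogonal coefficient arrays of squared norm $\mu^2N/n\le4\kappa$. Thus $P_{m,\mu}$ is a mixture of laws in $\mathcal N$, and the two error probabilities sum to at least one.

*Case 2: $\mu^2N\le4\kappa N^{2/q}$.* Let $n_a'$ be the least power of two not below $n_a$. Take the first $n_a$ rows of a Hadamard matrix of order $n_a'$, and multiply them by independent random signs, independently over $a$. The resulting matrix $H_a$ satisfies $H_aH_a'=n_a'I$, and each of its columns is a uniform sign vector.

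Form the $N'=\prod_an_a'\le8N$ tensor products $A_l$ of one column from each $H_a$. Each $\mu A_l$ has the same law as $S$, and $\sum_l\langle A_l,x\rangle^2=N'\|x\|_F^2$ for all $x$. Let the $\zeta_l$ be i.i.d., independent of everything else, equal to $\pm1$ with probability $1/(2N')$ each and to zero otherwise. Let $Q$ be the law of

$$
G+\mu\sum_l\zeta_lA_l .
$$

Given the $H_a$, the second term is linear in $z_l=(N')^{1/q}\zeta_l$, with squared constant $\mu^2(N')^{1-2/q}\le32\kappa$. Hence $Q$ is a mixture of laws in $\mathcal N$.

Exactly one $\zeta_l$ is non-zero with probability $(1-1/N')^{N'-1}\ge e^{-1}$. Given this event, the array has law $P_{m,\mu}$. Therefore $Q\ge e^{-1}P_{m,\mu}$, and

$$
Q(\text{reject})+P_{m,\mu}(\text{do not reject})\ge e^{-1}.\qquad∎
$$

*Proof of Proposition 3.* Since $\mu\le1$, the entries $e_{ij,t}=G_{ijt}+\mu u_iv_jw_t$ have bounded moments of each order. They are centred and uncorrelated, with variance $1+\mu^2$. This verifies parts (i), (ii) and (iv) of HKTY's Assumption 3. Part (iii) follows if the sums

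$$
\begin{aligned}
&\sum_{i',j',t'}|\mathrm{Cov}(e_{ij,t}e_{kj,t},\,e_{ij',t'}e_{i'j',t'})|, &&\sum_{i',j',t'}|\mathrm{Cov}(e_{ij,t}^2,\,e_{i'j',t'}^2)|,\\
&\sum_{i',j',t'}|\mathrm{Cov}(e_{ij,t}e_{kl,t},\,e_{ij,t'}e_{i'j',t'})|, &&\sum_{i',j',t'}|\mathrm{Cov}(e_{kj,t}e_{il,t},\,e_{i'j,t'}e_{ij',t'})|
\end{aligned}
$$

are bounded uniformly in $i,j,k,l,t$, together with the analogue of the first with rows and columns exchanged.

For sites $\nu_1,\dots,\nu_4$,

$$
\mathrm{Cov}(e_{\nu_1}e_{\nu_2},e_{\nu_3}e_{\nu_4})=(1+\mu^2)^2\big(1_{\nu_1=\nu_3,\,\nu_2=\nu_4}+1_{\nu_1=\nu_4,\,\nu_2=\nu_3}\big)+\mu^4\chi,
$$

where $\chi$ is the fourth cumulant of the corresponding entries of $u\otimes v\otimes w$. The indicator terms contribute at most 8 to each sum. Also $|\chi|\le2$, and $\chi=0$ unless the four indices pair off in each of the three coordinates.

In the first sum, pairing forces $i'=k$, which leaves at most $p_2T$ non-zero cumulants. Its analogue has at most $p_1T$. In the second sum, $\chi=0$ unless the two sites coincide. In the last two sums, pairing forces $i'=k$ and $j'=l$, which leaves at most $T$. Every sum is therefore at most $8+2\mu^4T\max\{p_1,p_2\}\le10$. ∎
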